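\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ov}{\mathbf{o}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mech}[1]{\textnormal{\textsc{#1}}}

\title{\bf Short Proofs for Truthful Two-Facility Location\\ with Candidate Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of placing two facilities at distinct candidate locations for $n$ agents with private positions and public approval preferences, where an agent pays the sum of her distances to the facilities she approves. Kanellopoulos and Voudouris recently proved that no deterministic strategyproof mechanism on the line approximates the social cost within a factor below $7$, which matches a known upper bound. Their proof rests on a characterization of single-facility mechanisms. We give a short direct proof: a mechanism that beats $7$ would have to put both facilities at the same location. We also reprove their lower bounds for universally strategyproof mechanisms on the line without the characterization. For general metric spaces, we reprove their tight bounds without the Gibbard--Satterthwaite theorem. These are $2n-1$ (social cost) and $5$ (max cost) for deterministic mechanisms, and $4$ (social cost, as $n$ grows) for universally strategyproof ones.
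\end{abstract}

\section{Introduction}
Facility location has been the standard test case for approximate mechanism design without money since the work of Procaccia and Tennenholtz~\cite{PT}. Agents report their positions, and a mechanism must choose nearly optimal locations without giving anyone a reason to lie.

In the model of Kanellopoulos, Voudouris and Zhang~\cite{KVZ}, two facilities must occupy different members of a finite candidate set, and it is public which facilities each agent approves. They gave a deterministic strategyproof $7$-approximation of the social cost on the line. Kanellopoulos and Voudouris~\cite{KV} showed that $7$ cannot be improved, and went on to study randomization and general metrics. Their lower bounds first determine the form of the single-facility rules that a mechanism induces, namely median rules on the line and dictatorships in general metrics. This raises the question of how much of that structure the bounds require.

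\subsection{Our Contribution}
Our main result is a direct proof of the lower bound of $7$ \cite[Theorem~3.2]{KV}. We then treat the other bounds in Table~\ref{tab:results}. The values in the table were all known; our contribution is in the proofs. The only results we import are the two upper bounds on the line from~\cite{KVZ}, which are needed, as in~\cite{KV}, only to conclude tightness.

\begin{itemize}
\item \textbf{The line.} The proof in~\cite{KV} uses four test instances. It adds instances of zero optimal cost to show that some induced rule is unanimous, and proves by two inductions that such a rule takes a median with a fixed phantom. We keep the four test instances, up to small shifts, and remove everything else. We space the candidates evenly and put the agents of the other facility slightly to the right of the middle one. A few single-agent deviations then force \emph{each} facility to the rightmost candidate on one and the same instance.

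\item \textbf{General metric spaces.} We replace the Gibbard--Satterthwaite theorem by one Condorcet cycle for the social cost, and by a short chain of deviations for the max cost. The cycle uses a number of candidates linear in $n$, whereas the constructions in~\cite{KV} use three or four; the theorems there do not restrict this number. We also obtain the upper bound of $4$ from a simpler lottery, whose analysis reduces to $2xy\le x^2+y^2$.
\end{itemize}
We do not revisit three bounds of~\cite{KV} for universally strategyproof mechanisms: the upper bound of $3$ for the social cost on the line, and the bounds $15/4$ and $19/5$ for the max cost in general metrics.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Metric space & Objective & Deterministic & Universally strategyproof\\
\midrule
Line & Social cost & $\ge7$ (Theorem~\ref{thm:seven}) & $\ge5/2$ (Theorem~\ref{thm:fivehalves})\\
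Line & Max cost & $\ge3$ (Theorem~\ref{thm:three}) & $\ge3$ (Theorem~\ref{thm:three})\\
General & Social cost & $2n-1$ (Theorems~\ref{thm:fixed}, \ref{thm:2n}) & $4$ as $n\to\infty$ (Theorems~\ref{thm:four-upper}, \ref{thm:four-lower})\\
General & Max cost & $5$ (Theorems~\ref{thm:fixed}, \ref{thm:five}) & not treated\\
\bottomrule
\end{tabular}
\caption{The bounds on the best approximation ratio that are reproved here.}
\label{tab:results}
\end{table}

\subsection{Related Work}
The closest work is~\cite{KV}. From it we take the idea of freezing the agents of one facility, the shape of the hard instances, the averaging arguments for randomized mechanisms, and the dictatorial building blocks of the upper bounds. Feldman, Fiat and Golomb~\cite{FFG} studied a single facility with candidate locations.

The median lemma of~\cite{KV} belongs to a line of characterizations that includes those of Moulin~\cite{Moulin} for single-peaked preferences and Saporiti~\cite{Saporiti} for single-crossing ones. For unrestricted preferences, the corresponding result is due to Gibbard~\cite{Gibbard} and Satterthwaite~\cite{Satterthwaite}. We use none of these theorems, but our elementary steps are standard in that literature. We reason about the outcomes that one agent can obtain, as do Barber\`a and Peleg~\cite{BP}, and we move agents one at a time, as in the monotonicity argument of Muller and Satterthwaite~\cite{MS}.

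Finally, the use of Condorcet cycles against monotone rules is classical; see, for example, Amor\'os~\cite{Amoros}. A recent preprint~\cite{PoA} uses a cyclic profile to show that every deterministic metric voting mechanism has price of anarchy at least $2n-1$. Our proof of Theorem~\ref{thm:2n} rests on the same idea. We add a candidate outside the cycle for the two facilities to compete over, so that the same construction also yields the lower bound of $4$.

\section{Preliminaries}
An instance consists of $n\ge2$ agents with positions in a metric space $(X,d)$, and a finite set $C\subseteq X$ of at least two candidate locations. Each agent approves one or both of the facilities $F_1,F_2$, and is accordingly called a \emph{singleton} or a \emph{doubleton}. The set $N_j$ of agents who approve $F_j$ is public. In a \emph{singleton instance}, all agents are singletons. We write $d(i,c)$ for the distance from the position of agent $i$ to $c$, and $[k]=\{1,\dots,k\}$.

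A \emph{solution} is a pair $\w=(w_1,w_2)\in C^2$ with $w_1\ne w_2$. Agent $i$ pays $\cost_i(\w)=\sum_{j:\,i\in N_j}d(i,w_j)$. The \emph{social cost} $\SC(\w)$ is the sum of these costs, and the \emph{max cost} $\MC(\w)$ is their maximum. We denote by $\ov=(o_1,o_2)$ an optimal solution for the objective at hand.

A deterministic mechanism maps instances to solutions. It is \emph{strategyproof} if no agent can ever lower her cost by reporting a false position. A \emph{universally strategyproof} mechanism is a distribution, independent of the reports, over deterministic strategyproof mechanisms. The \emph{approximation ratio} is the supremum over instances of the (expected) objective value divided by the optimal one. In particular, a mechanism with finite ratio must solve any instance of optimal cost $0$ exactly, with probability $1$.

Consider a deterministic strategyproof mechanism on singleton instances, and fix $C$ and the positions of the agents in $N_{3-j}$. The location of $F_j$ is then a function $f$ of the reports of $N_j$, which we call an \emph{induced rule}. Given the other reports, an agent \emph{can obtain} $c$ if some report of hers makes $f$ equal to $c$. Strategyproofness says that a truthful agent gets a closest location among those she can obtain. We use two special cases often:
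\begin{itemize}
\item[(B)] If a truthful agent does not get her best location in $C$, she cannot obtain it.
\item[(W)] If a truthful agent gets her worst location in $C$, she gets it whatever she reports.
\end{itemize}
Here ``best'' and ``worst'' mean uniquely closest and uniquely farthest. For a given position, $c\succ c'$ means that $c$ is strictly closer than $c'$.

\section{The Line}

\subsection{Social Cost}

\subsubsection{Deterministic Mechanisms}

\begin{theorem}\label{thm:seven}
No deterministic strategyproof mechanism on the line has approximation ratio below $7$ for the social cost, even on singleton instances with four agents and three candidate locations.
\end{theorem}

\begin{proof}
Let $C=\{-1,0,1\}$, $0<\eps<1/4$ and $a=1/2-\eps$. Each facility is approved by its own pair of agents. In the four \emph{test instances}, one pair is at $(\eps,\eps)$ and the other is at $(-1,-a)$ or at $(a,1)$. Suppose that a strategyproof mechanism has ratio below
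\[
\rho=\frac{7/2-3\eps}{1/2+3\eps}
\]
on all four. Since $\rho\to7$ as $\eps\to0$, it suffices to reach a contradiction.

Take either facility, and let $f$ be its induced rule when the other pair is at $(\eps,\eps)$. Put its own pair at $(-1,-a)$ or $(a,1)$. Placing it at the endpoint near this pair, and the other facility at $0$, costs $1/2+3\eps$. Placing it at $0$ costs at least $(1+a)+2(1-\eps)=7/2-3\eps$, and placing it at the far endpoint costs at least $3+a=7/2-\eps$. Hence
\[
f(-1,-a)=-1\qquad\text{and}\qquad f(a,1)=1.
\]
The agents at $-a$ and $a$ do not get their best location $0$. By (B), $f(-1,y)\ne0$ and $f(x,1)\ne0$ for all $x,y$. In particular, $f(-1,1)=\pm1$. We show that $f(\eps,\eps)=1$ in both cases.
\begin{itemize}
\item Suppose that $f(-1,1)=1$. At $(-1,\eps)$, the second agent can obtain $1$ but not $0$, so $f(-1,\eps)=1$. By (W) for the first agent, $f(\eps,\eps)=1$.

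\item Suppose that $f(-1,1)=-1$. At $(-a,1)$, the first agent can obtain $-1$ but not $0$, so $f(-a,1)=-1$. By (W) for the second agent, $f(-a,\eps)=-1$, and then by (B) for the first, $f(\eps,\eps)\ne0$. Also $f(\eps,\eps)\ne-1$, as otherwise (W) for each agent in turn would give $f(a,1)=-1$.
\end{itemize}
The facility was arbitrary. So, when all four agents are at $\eps$, both facilities are placed at $1$, which is infeasible.
\end{proof}

By \cite[Section~3.3]{KVZ}, there is a deterministic strategyproof mechanism on the line whose ratio for the social cost is at most $7$, for arbitrary approval preferences.

\begin{corollary}
The optimal ratio of deterministic strategyproof mechanisms for the social cost on the line equals $7$.
\end{corollary}

\subsubsection{Universally Strategyproof Mechanisms}

\begin{theorem}\label{thm:fivehalves}
No universally strategyproof mechanism on the line has approximation ratio below $5/2$ for the social cost.
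\end{theorem}

\begin{proof}
By the previous proof, the ratios of any deterministic strategyproof mechanism on the four test instances sum to at least $\rho+3$. Any distribution over such mechanisms therefore has expected ratio at least $(\rho+3)/4$ on one of them. This tends to $5/2$ as $\eps\to0$.
\end{proof}

\subsection{Max Cost}
A deterministic strategyproof mechanism with ratio $3$ for the max cost on the line is given in~\cite[Section~4]{KVZ}. For the matching bound, we analyze the instances of~\cite{KV} directly.

\begin{theorem}\label{thm:three}
No universally strategyproof mechanism on the line has approximation ratio below $3$ for the max cost.
\end{theorem}

\begin{proof}
Let $C=\{0,\dots,m+1\}$, $0<\eps<1/2$ and $b=1/2+\eps$. There are two agents, and both approve only $F_1$. If the ratio is finite, then with probability $1$ the induced rule satisfies $f(c,c)=c$ for all $c\in C$. Fix such a rule, and call $\ell\in[m]$ \emph{good} if $f(\ell-b,\ell+b)=\ell$.

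We claim that if $\ell$ is good, then $f(\ell-b,y)\le\ell$ for all $y$. Otherwise, let $c$ be the smallest location above $\ell$ that the second agent can obtain when the first is at $\ell-b$. By (B), $c\ne\ell+1$, so she cannot obtain $c-1$. The ranking at $y=c-1+\eps$ begins with $c-1\succ c$. Thus $f(\ell-b,y)=c$, while $f(c-1,c-1)=c-1$ implies $f(c-1,y)=c-1$. The first agent gains by reporting $c-1$ instead of $\ell-b$, a contradiction. Symmetrically, $f(x,\ell+b)\ge\ell$ for all $x$.

Two good indices $\ell<h$ would now give $h\le f(\ell-b,h+b)\le\ell$, so at most one index is good. On the instance $(\ell-b,\ell+b)$, the optimum is $b$, and $f$ has max cost at least $1+b$ unless $\ell$ is good. By averaging, one of these $m$ instances has expected ratio at least $(1-1/m)(1+b)/b$. Let $m\to\infty$ and $\eps\to0$.
\end{proof}

\section{General Metric Spaces}

\subsection{Structural Properties and a Basic Mechanism}
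In the lower bounds, we specify a position by its distances to the candidates, following a standard construction~\cite{Katetov}. Given a metric $d$ on $C$, call $x\in\mathbb R^C$ \emph{admissible} if
\[
|x_c-x_{c'}|\le d(c,c')\le x_c+x_{c'}\qquad\text{for all }c,c'\in C.
\]
Let $X$ be the set of admissible vectors with the $\ell_\infty$ distance, and identify $c\in C$ with the vector $(d(c,c'))_{c'\in C}$. The distance from $x$ to $c$ is exactly $x_c$, because $|x_{c'}-d(c,c')|\le x_c$, with equality when $c'=c$.

For the upper bounds, let $\nu_j=|N_j|$. The \emph{basic mechanism} has a \emph{leader} $i$ and possibly a \emph{follower} $i'$, both chosen independently of the reports. Ties are broken in a fixed way.
\begin{itemize}
\item If $i$ is a doubleton, the facility with larger $\nu_j$ goes to her closest candidate, and the other to her second-closest.
\item If $i$ approves only $F_j$, then $F_j$ goes to her closest candidate. The other facility goes to the free candidate closest to a follower $i'\in N_{3-j}$, or to any free candidate if $N_{3-j}=\varnothing$.
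\end{itemize}
This mechanism is strategyproof. The leader pays as little as any solution allows, the follower gets a closest free location for the only facility she influences, and all other reports are ignored. For its output $\w$, let $D_j=d(w_j,o_j)$.

\begin{lemma}\label{lem:basic}
If the leader approves only $F_j$, then $D_j\le2d(i,o_j)$ and, when there is a follower, $D_{3-j}\le2d(i,o_j)+2d(i',o_{3-j})$. If the leader is a doubleton, then
\[
D_1+D_2\le2\cost_i(\ov)\qquad\text{and}\qquad \nu_1D_1+\nu_2D_2\le2\nu_1d(i,o_1)+2\nu_2d(i,o_2).
\]
\end{lemma}

\begin{proof}
Let $F_j$ be the facility placed at the leader's closest candidate. Then $D_j\le d(i,w_j)+d(i,o_j)\le2d(i,o_j)$. Afterwards, some free candidate is within distance $D_j$ of $o_{3-j}$: take $o_j$ if $w_j=o_{3-j}$, and $o_{3-j}$ itself otherwise. So a follower has $d(i',w_{3-j})\le d(i',o_{3-j})+D_j$, which gives $D_{3-j}\le2d(i',o_{3-j})+D_j$.

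A doubleton leader has $D_1+D_2\le\cost_i(\w)+\cost_i(\ov)\le2\cost_i(\ov)$. For the last inequality, add $\nu_{3-j}$ times this bound to $\nu_j-\nu_{3-j}\ge0$ times the bound on $D_j$.
\end{proof}

Up to the labeling of the facilities, \Mech{Fixed-Dictator}~\cite{KV} is the basic mechanism with a fixed leader and follower, where the leader is a doubleton whenever one exists.

\begin{theorem}\label{thm:fixed}
In every metric space, \Mech{Fixed-Dictator} has ratio at most $2n-1$ for the social cost and at most $5$ for the max cost.
\end{theorem}

\begin{proof}
Let $S$ be the total cost under $\ov$ of the leader and the follower (if any). In passing from $\ov$ to $\w$, the leader's cost does not rise. Any other cost rises by at most $2S$, by Lemma~\ref{lem:basic} and because all agents are singletons if the leader is one. Now use $S\le\SC(\ov)$ and $S\le2\MC(\ov)$, respectively.
\end{proof}

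\subsection{Social Cost}

\subsubsection{Deterministic Mechanisms}
One construction serves both lower bounds for the social cost. Let $k\ge1$, $0<\eps<1/2$ and $C=\{0,1,\dots,k\}$. Set $d(0,1)=2-\eps$, and put all other pairs of candidates at distance $2$. For $\ell\in[k]$, let $\ell^-$ be the cyclic predecessor of $\ell$ in $[k]$, and fix the following positions.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Position & Distances to the candidates & Ranking\\
\midrule
$v_\ell$ & all in $[1,1+\eps]$ & $[k]$ in cyclic order starting at $\ell$, then $0$\\
$u_\ell$ & all in $[1,1+\eps]$ & $0\succ\ell\succ\cdots$\\
$p_\ell$ (if $k\ge2$) & $\eps$ to $\ell^-$, the rest in $[2-\eps,2]$ & $\ell^-\succ0\succ\ell\succ\cdots$\\
\bottomrule
\end{tabular}
\end{center}
They are admissible, since any two coordinates differ by at most $2-\eps$ and sum to at least $2$. Let $P_\ell$ be the profile of agents $1,\dots,k$ in which agent $\ell$ is at $u_\ell$ and the others are at $p_\ell$. The total distance of these agents is
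\begin{equation}\label{eq:costs}
\le1+k\eps\ \text{ to }\ell^-,\qquad
\ge1+(k-1)(2-\eps)\ \text{ to each of }0\text{ and }\ell,\qquad
\ge1\ \text{ to any candidate}.
\end{equation}

\begin{lemma}\label{lem:cycle}
For every induced rule $f$ of $k$ agents in this space, there is $\ell\in[k]$ with $f(P_\ell)\in\{0,\ell\}$. If moreover $f(0,\dots,0)=0$, then $f(P_\ell)=0$.
\end{lemma}

\begin{proof}
Choose $\ell\in[k]$ with $f(v_1,\dots,v_k)\in\{0,\ell\}$, and move the agents one at a time to their positions in $P_\ell$. After each move, the new outcome is at least as close to the mover's new position as the old outcome is. So the move of agent $\ell$ keeps the outcome in $\{0,\ell\}$, and the move of an agent $i\ne\ell$ could leave this set only for $\ell^-$. But at $v_i$ she prefers $\ell^-$ to both $\ell$ and $0$, so she cannot obtain it. Thus $f(P_\ell)\in\{0,\ell\}$.

Suppose that $f(P_\ell)=\ell$, and move the agents at $p_\ell$ to $u_\ell$ one at a time. The outcome could change only to $0$, which the mover prefers to $\ell$ at $p_\ell$ and hence cannot obtain. So $f(u_\ell,\dots,u_\ell)=\ell$. Applying (B) to each agent in turn gives $f(0,\dots,0)\ne0$.
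\end{proof}

\begin{theorem}\label{thm:2n}
For every $n\ge2$, no deterministic strategyproof mechanism for $n$ agents in general metric spaces has approximation ratio below $2n-1$ for the social cost.
\end{theorem}

\begin{proof}
Take $k=n$, and let everyone approve only $F_1$. By Lemma~\ref{lem:cycle} and \eqref{eq:costs}, the ratio on some $P_\ell$ is at least $(1+(n-1)(2-\eps))/(1+n\eps)$. Let $\eps\to0$.
\end{proof}

\subsubsection{Universally Strategyproof Mechanisms}

\noindent{\bf Upper bound.}
Let $Z=\nu_1^2+\nu_2^2$. The mechanism \Mech{Random-Leader} draws $j\in[2]$ with probability $\nu_j^2/Z$, and then a uniform leader from $N_j$. If a follower is needed, it draws one uniformly from $N_{3-j}$. It then runs the basic mechanism, and so it is universally strategyproof.

\begin{theorem}\label{thm:four-upper}
In every metric space, the ratio of \Mech{Random-Leader} for the social cost is at most $3+2\nu_1\nu_2/(\nu_1^2+\nu_2^2)\le4$.
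\end{theorem}

\begin{proof}
We have $\SC(\w)-\SC(\ov)\le\nu_1D_1+\nu_2D_2$. Lemma~\ref{lem:basic} bounds the right-hand side by a combination of terms $d(i,o_j)$ with $i\in N_j$. A given term of this form can appear in two ways.
\begin{itemize}
\item Agent $i$ is the leader. For a singleton, the probability is $\nu_j/Z$ and the coefficient is $2(\nu_1+\nu_2)$. For a doubleton, the probability is $(\nu_1+\nu_2)/Z$ and the coefficient is $2\nu_j$.
\item Agent $i$ places $F_j$ as the follower. The probability is at most $\nu_{3-j}^2/(Z\nu_j)$ and the coefficient is $2\nu_j$.
\end{itemize}
The expected coefficient is therefore at most $\bigl(2\nu_j(\nu_1+\nu_2)+2\nu_{3-j}^2\bigr)/Z=2+2\nu_1\nu_2/Z$. The terms $d(i,o_j)$ sum to $\SC(\ov)$, and the bound follows.
\end{proof}

\noindent{\bf Lower bound.}
We now let the two facilities compete for the candidate $0$.

\begin{theorem}\label{thm:four-lower}
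For every even $n=2k$, no universally strategyproof mechanism for $n$ agents in general metric spaces has approximation ratio below $4-4/n$ for the social cost.
\end{theorem}

\begin{proof}
Let $N_1$ and $N_2$ be disjoint groups of size $k$. Consider the $2k$ instances in which one group has a profile $P_\ell$ and the other is entirely at $0$. By \eqref{eq:costs}, each has optimum between $1$ and $1+k\eps$.

Let $f_j$ be the induced rule for $F_j$ when $N_{3-j}$ is at $0$. If the ratio is finite, then with probability $1$ we have $f_j(1,\dots,1)=1$ for both $j$. The ranking at $0$ begins with $0\succ1$, so moving the agents to $0$ one at a time shows that $f_j(0,\dots,0)\in\{0,1\}$. These two values are the locations of the two facilities on the same instance, so one of them is $0$; say $f_1(0,\dots,0)=0$.

By Lemma~\ref{lem:cycle}, there are $\ell,h\in[k]$ with $f_1(P_\ell)=0$ and $f_2(P_h)\in\{0,h\}$. In both corresponding instances, the group that is not at $0$ pays at least $1+(k-1)(2-\eps)$. In the first, $N_2$ also pays at least $k(2-\eps)$, because $F_1$ occupies $0$. The social costs on the $2k$ instances thus sum to at least $2k+(3k-2)(2-\eps)$. By averaging, some instance has expected ratio at least
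\[
\frac{2k+(3k-2)(2-\eps)}{2k(1+k\eps)},
\]
which tends to $4-4/n$ as $\eps\to0$.
\end{proof}

\subsection{Max Cost}
The last bound adapts the geometry used in~\cite{KV}, with a few explicit positions in place of the full domain of rankings.

\begin{theorem}\label{thm:five}
No deterministic strategyproof mechanism for general metric spaces has approximation ratio below $5$ for the max cost, even on singleton instances with four agents and four candidate locations.
\end{theorem}

\begin{proof}
Let $C=\{q,g,z_1,z_2\}$, with $d(q,g)=2$, $d(q,z_1)=d(q,z_2)=4$, and all other pairs at distance $5$. For $0<\eps<1/2$, the following vectors of distances to $(q,g,z_1,z_2)$ are admissible:
\begin{align*}
h&=(1,\,1+\eps,\,5,\,5), & x_1&=(1+2\eps,\,3+2\eps,\,3,\,3+\eps), & y_1&=(1+2\eps,\,3+2\eps,\,3,\,5),\\
&& x_2&=(1+2\eps,\,3+2\eps,\,3+\eps,\,3), & y_2&=(1+2\eps,\,3+2\eps,\,5,\,3).
\end{align*}
Each facility is approved by its own pair of agents. Suppose that the ratio is below $5/(1+2\eps)$. When everyone is at $h$, some facility, say $F_2$, is not at $q$. Let $f$ be its induced rule when $N_1$ is at $h$. By (B) for each agent of $N_2$ in turn, $f$ never equals $q$. We now determine four values of $f$.
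\begin{itemize}
\item $f(z_2,z_2)=z_2$, since $g$ and $z_1$ give max cost $5$, while the solution $(q,z_2)$ has max cost $1$.
\item $f(z_2,y_2)=z_2$, since the second agent can obtain $z_2$, her closest location other than $q$.
\item $f(x_1,y_2)=z_2$. The outcome is not $g$, since the first agent can obtain $z_2$ and prefers it. It is not $z_1$, since the second agent would pay $5$, while the solution $(g,q)$ has max cost $1+2\eps$.
\item $f(x_1,x_2)=z_2$, since again the second agent can obtain her closest location other than $q$.
\end{itemize}
Exchanging the two agents and the two subscripts, the chain $(z_1,z_1)$, $(y_1,z_1)$, $(y_1,x_2)$, $(x_1,x_2)$ gives $f(x_1,x_2)=z_1$, a contradiction. Let $\eps\to0$.
\end{proof}

\section{Conclusion}
The lower bound of $7$ on the line follows from four test instances and a few single-agent deviations. Arguments of the same kind recover the other tight bounds of~\cite{KV} without any characterization of strategyproof rules.

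For universally strategyproof mechanisms, the gaps left in~\cite{KV} remain: $[5/2,3]$ for the social cost on the line, and $[15/4,19/5]$ for the max cost in general metrics. We also leave open whether the lower bound of $15/4$ has a short proof that avoids the Gibbard--Satterthwaite theorem.

\end{document}
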